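# Sharp limits on the frequency variance at a disturbed node of a linearized power system

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far a power network can reduce the frequency fluctuations at a disturbed node. The model is the linearized swing equation on a connected lossless network with independent white-noise disturbances. The inertias, damping coefficients and line weights are positive and otherwise arbitrary.

Given the inertia, the damping and the total line weight of the disturbed node, we find in closed form the infimum of its frequency variance over all networks. We do the same for weighted sums of this variance and the phase-difference variances in its lines.

We also prove a limit that does not depend on the number of lines. Suppose the machines have inertia $\eta$ and the lines at the node have weights at most $\gamma$. Then the whole network is worth no more to that node than an additional damping of $\sqrt{\gamma\eta}$. For weak damping the bound improves to $\frac{9\sqrt{21}}{20\pi}\sqrt{\gamma\eta}$. This constant is optimal in the version of the bound for unequal inertias, and a long path of identical machines reaches more than 89% of it.

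**Key words.** Power systems, asymptotic variance, propagation of fluctuations, fundamental limits, positive real functions

## 1. Introduction

The machines of a power system must rotate at a common frequency, and the varying output of renewable sources keeps pushing them away from it. One purpose of interconnection is to share such disturbances. A machine that is tied to a grid passes part of its fluctuation to other machines, where it is damped. We study how large this part can be.

The severity of the fluctuations is usually measured by an $\mathcal H_2$ norm of the linearized system. This norm has been used to place inertia [13]. For consensus networks and related systems it has lower bounds in terms of the dimension of a lattice [2] or of graph parameters [15]. These results concern sums over all the nodes. Exact formulas generally need a uniform damping-inertia ratio, and departures from it have been treated by perturbation theory [11]. In physics, the decay of fluctuations with the distance from their source has been studied, for example in [10]. Recently, a Bode-type integral for the recovery of a single bus was derived in [12]. It gives a lower bound on an integrated squared response in terms of the right-half-plane zeros of that response, which depend on the whole system.

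The closest earlier works are those of Wang et al. [17] and Wu et al. [18]. In [17] the variance at each node is bounded by means of the extreme disturbance-damping ratios. The lower bound is zero as soon as one node is undisturbed. In [18] the variance matrix is computed for a uniform damping-inertia ratio and evaluated on complete graphs and star graphs. Two observations are made there: the source of a disturbance fluctuates more than all the other nodes together, and adding nodes typically does not help the source. These observations leave open whether a better designed network could do much more.

We answer this question for the linearized lossless model with white noise, with no uniformity assumption. The contributions are:

1. the exact infimum of the frequency variance at the source over all networks with given inertia, damping and total line weight at that node, and hence the exact condition under which the source always dominates (Theorem 4.1 and Corollary 4.2);
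2. the exact infimum when the phase differences in the lines of the source are also penalized (Theorem 4.3);
3. a lower bound that is independent of the number of these lines, with the optimal constant in the limit of weak damping (Theorem 4.4).

Several ideas come from other fields. Theorem 4.1 is treated as a matching problem of Bode–Fano type [3, 5]. Reflection profiles of water-filling form are known from the maximization of information rates under such constraints [16]. The weak-damping constant in (4.3) is that of the time-energy inequality of Gislason, Sabelli and Wood [8], whose extremal density is the parabola of [4]. The construction of a path from a spectral measure goes back to Stieltjes [6]; see [14] for the approximation of dissipative systems by lossless ones. To our knowledge, the formulas of Theorems 4.1 and 4.3 and the bound of Theorem 4.4 are new.

Section 2 collects preliminaries and Section 3 formulates the problem. The results are stated in Section 4 and proved in Section 5. Section 6 concludes.

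## 2. Preliminaries

### 2.1. Notations

The imaginary unit is $\mathrm i$, the open right half-plane is $\mathbb C_+$, and $a_+=\max(a,0)$. Points of the imaginary axis are written $s=\mathrm it$. Integrals without limits are over $\mathbb R$. For a stable, strictly proper transfer function, $\|f\|^2=\frac1{2\pi}\int|f(\mathrm it)|^2dt$.

### 2.2. Positive real functions

A function is *positive real* if it is analytic with non-negative real part in $\mathbb C_+$ and real on $(0,\infty)$. Sums and reciprocals of non-zero positive real functions are positive real. So is the remainder after a pole at infinity is removed.

**Lemma 2.1.**

(i) Let $f$ be analytic in $\mathbb C_+$ and continuous on its closure, with $f(s)=a/s+O(|s|^{-2})$ at infinity and $a$ real. Then $\int\operatorname{Re}f(\mathrm it)\,dt=\pi a$.

(ii) Let $G$ be positive real with $sG(s)\to a<\infty$ as $s\to+\infty$. Then
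$$G(s)=\int\frac{s}{s^2+t^2}\,d\mu(t)$$
for an even measure $\mu$ of mass $a$. On every open interval of the axis to which $G$ extends continuously, $\mu$ has density $\pi^{-1}\operatorname{Re}G(\mathrm it)$.

(iii) If in addition $G(s)=s^{-1}-\mu_2s^{-3}+\mu_4s^{-5}+o(s^{-5})$, then $\mu_2$ and $\mu_4$ are the second and fourth moments of $\mu$.

Part (i) is Cauchy's theorem for $f-a/(s+1)$. Part (ii) is the Herglotz representation [1], and (iii) follows from it by monotone convergence.

### 2.3. Graphs

Let $\mathbf L$ be the Laplacian matrix of a graph with line weights $w_{j,k}$, and let $\mathbf M=\operatorname{diag}(m_j)$ be positive definite. Put $\mathbf S=\mathbf M^{-1/2}\mathbf L\mathbf M^{-1/2}$. The *spectral measure at node 1* is the probability measure $\nu$ with $\int\lambda^kd\nu=(\mathbf S^k)_{1,1}$ for all $k\ge0$.

**Lemma 2.2.** Let $m>0$. Let $\mu$ be an even probability measure with compact infinite support, second moment $x$ and fourth moment $x^2+x\sigma^2$. For each $n\ge2$ there is a path with nodes $1,\dots,n$, in this order, such that
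$$m_1=m,\qquad w_{1,2}=mx,\qquad w_{1,2}/m_2=\sigma^2,$$
and the spectral measures $\nu_n$ at node 1 converge weakly to the image of $\mu$ under $t\mapsto t^2$.

This classical construction is recalled in Section 5.

## 3. Problem Formulation

Linearizing the swing equations of a lossless network at a synchronous state, and adding disturbances, gives
$$d\boldsymbol\delta=\boldsymbol\omega\,dt,\qquad \mathbf M\,d\boldsymbol\omega=-(\mathbf L\boldsymbol\delta+\mathbf D\boldsymbol\omega)\,dt+\mathbf B\,d\mathbf v. \tag{3.1}$$
Here $\mathbf M=\operatorname{diag}(m_j)$, $\mathbf D=\operatorname{diag}(d_j)$ and $\mathbf B=\operatorname{diag}(b_j)$ contain the inertias, the damping coefficients and the strengths of the disturbances. The process $\mathbf v$ is a standard Brownian motion. The weight of a line is its capacity times the cosine of its synchronous phase difference.

**Assumption 3.1.** The graph is finite and connected and has $n\ge2$ nodes. All inertias, damping coefficients and line weights are positive.

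A *network* always means a system (3.1) that satisfies this assumption. The frequencies and the phase differences then have an invariant Gaussian distribution [17], to which all variances refer. The variance of $\omega_j$ is
$$q_j=\sum_kb_k^2\|H_{j,k}\|^2,\qquad \mathbf H(s)=(s\mathbf M+\mathbf D+\mathbf L/s)^{-1}. \tag{3.2}$$

We call node 1 the *source* and write $m,d,b$ for $m_1,d_1,b_1$, with $b>0$. Define
$$T_j=\frac{b_j^2}{2d_j},\qquad \alpha=\frac dm,\qquad \ell=\sum_jw_{1,j},\qquad x=\frac\ell m,\qquad \sigma^2=\frac1\ell\sum_j\frac{w_{1,j}^2}{m_j}. \tag{3.3}$$
The number $\sigma^2$ is a weighted mean of the ratios $w_{1,j}/m_j$. It is therefore at most the largest of them, however many lines the source has.

A single machine on an infinite bus has frequency variance $b^2/(2md)$. We use this value as the reference.

**Definition 3.2.** The *retained share* $r$ and the *network damping* $\widehat d$ of the source are defined by
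$$b^2\|H_{1,1}\|^2=r\,\frac{b^2}{2md}=\frac{b^2}{2m(d+\widehat d)}. \tag{3.4}$$

The quantity (3.4) equals $q_1$ if only the source is disturbed. By (3.2), it is a lower bound for $q_1$ in every case.

**Problem 3.3.** Determine how small $r$, or equivalently how large $\widehat d$, can be when only local data of the source are prescribed.

The following is known.

**Theorem 3.4.**

(i) [17] $\min_jT_j\le mq_1\le\max_jT_j$.

(ii) [18, Theorem 4.2] If $d_j/m_j=\alpha$ for all $j$, and $\nu$ is the spectral measure at node 1, then
$$r=\iint\frac{2\alpha^2(\lambda+\lambda')}{(\lambda-\lambda')^2+2\alpha^2(\lambda+\lambda')}\,d\nu(\lambda)\,d\nu(\lambda'), \tag{3.5}$$
where the integrand is $1$ at $\lambda=\lambda'=0$.

## 4. Main results

The proofs of all the results are given in Section 5.

### 4.1. Networks with a given total line weight

Let $\mathcal N(m,d,\ell)$ be the set of all networks whose source has inertia $m$, damping $d$ and total line weight $\ell$. The size, the topology and all other parameters are free.

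For $0<\phi<\pi$, put $u=1-\phi\cot\phi>0$ and
$$X(\phi)=\frac13+\frac{\pi^2\,(1-3u\cot^2\phi)}{9u^3},\qquad R(\phi)=1-\frac{\sin^2\phi}{3u}. \tag{4.1}$$

**Theorem 4.1.** The relation $\Phi(X(\phi))=R(\phi)$ defines a decreasing bijection $\Phi:(0,\infty)\to(0,1)$. For all $m,d,\ell>0$,
$$\inf_{\mathcal N(m,d,\ell)}r=\Phi\!\left(\frac{m\ell}{d^2}\right). \tag{4.2}$$
The infimum is not attained. It is approached by paths that have the source at one end.

For example, $\Phi(\frac13+\frac{\pi^2}9)=\frac23$. At the two ends of its domain,
$$\Phi(X)=1-X+o(X)\quad(X\to0),\qquad \Phi(X)\sim\frac{6\pi}{5\sqrt{5X}}\quad(X\to\infty). \tag{4.3}$$

**Corollary 4.2.** Write $\Phi_1=\Phi(m\ell/d^2)$.

(i) If $T_-\le T_j\le T_+$ for all $j$, where $T_-\ge0$, then
$$\Phi_1T_1+(1-\Phi_1)T_-\le mq_1\le\Phi_1T_1+(1-\Phi_1)T_+ .$$
Neither bound can be improved in terms of $m,d,\ell,T_1$ and $T_\pm$.

(ii) Let only the source be disturbed. The inequality $d_1q_1>\sum_{j\ne1}d_jq_j$ holds for every network in $\mathcal N(m,d,\ell)$ if and only if
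$$m\ell/d^2\le\Phi^{-1}(1/2)\approx4.347 .$$

(iii) Let $\mathcal A$ be a non-empty proper subset of the nodes, on which $d_j/m_j=\alpha_{\mathcal A}$ and $T_j\ge T$. Let $m_{\mathcal A}$ be its total inertia and $\ell_{\mathcal A}$ the total weight of the lines that leave it. Then
$$\operatorname{Var}\Big(\frac1{m_{\mathcal A}}\sum_{j\in\mathcal A}m_j\omega_j\Big)\ge\frac T{m_{\mathcal A}}\,\Phi\Big(\frac{\ell_{\mathcal A}}{\alpha_{\mathcal A}^2m_{\mathcal A}}\Big).$$

Part (i) sharpens Theorem 3.4(i) as far as the local data allow. Part (iii) limits what a whole control area can gain from interconnection.

To carry fluctuations away, the lines of the source must fluctuate themselves. The next theorem quantifies this cost. For $c>0$ and $z\in\mathbb R$ put
$$A(c,z)=\frac c\pi+\frac z2+\frac z\pi\arctan\frac zc .$$

**Theorem 4.3.** Let only the source be disturbed. Let $\kappa>0$ and $\beta=\sqrt{\alpha^2+\kappa x}$. The equations
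$$A(c,z)-A(c,-\beta)=\alpha,\qquad(\beta^2-z^2)A(c,-\beta)-\alpha z^2=3\alpha x-\alpha^3 \tag{4.4}$$
have a solution with $c>0$ and $|z|<\beta$. For any such solution,
$$\inf_{\mathcal N(m,d,\ell)}\Big(\kappa mq_1+\sum_jw_{1,j}\operatorname{Var}(\delta_1-\delta_j)\Big)=T_1\Big(1+\kappa-\frac{c^3(\beta^2-z^2)}{3\pi\alpha x\,(c^2+z^2)}\Big).$$

### 4.2. Networks with any number of lines

The bound (4.2) tends to zero as $\ell$ grows. This suggests that the variance can be removed by connecting the source to many machines. The next theorem shows that it cannot, as long as the ratios $w_{1,j}/m_j$ stay bounded.

**Theorem 4.4.** Let $C_0=\frac{9\sqrt{21}}{20\pi}\approx0.6564$. In every network,
$$\widehat d\le\min\Big\{m\sigma,\ \ C_0\,m\sigma+\frac27\,d\Big\}. \tag{4.5}$$
In particular,
$$q_1\ge\frac{b^2}{2m(d+m\sigma)} .$$
The constant $C_0$ is optimal: for fixed $m$ and $\sigma$, the supremum of $\widehat d$ over the networks with the given $m,d,\sigma$ tends to $C_0m\sigma$ as $d\to0$. This remains true if only paths with a uniform damping-inertia ratio are admitted.

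For the identical machines studied in [18], the theorem gives the following.

**Corollary 4.5.** Let $\mathbf M=\eta\mathbf I$, $\mathbf D=d\mathbf I$ and $w_{1,j}\le\gamma$ for all $j$. Let only the source be disturbed.

(i) On every connected graph,
$$q_1\ge\frac{b^2}{2\eta(d+\sqrt{\gamma\eta})},\qquad \sum_{j\ne1}q_j\le\frac{\sqrt{\gamma\eta}}{d}\,q_1 .$$

(ii) On the path with $n$ nodes, all weights equal to $\gamma$, and the source at one end,
$$\lim_{d\to0}\lim_{n\to\infty}\widehat d=\frac{3\pi}{16}\sqrt{\gamma\eta}>0.897\,C_0\sqrt{\gamma\eta}.$$

### 4.3. Summary of the findings

**(a) On the size and the topology.** For identical machines and bounded line weights, no graph of any size brings the variance at the source below a fixed positive level. On a complete graph the formulas of [18] give $\widehat d\to0$ as $n\to\infty$. A long path, by contrast, is close to the best possible network when the damping is weak.

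**(b) On the dominance of the source.** For identical machines, the source fluctuates at least as much as all the other nodes together whenever $\gamma\eta\le d^2$. For weak damping this property of the complete graph does not extend to general graphs. On a long path, the ratio $\sum_{j\ne1}q_j/q_1=\widehat d/d$ is of order $\sqrt{\gamma\eta}/d$.

**(c) On controllers at the other nodes.** The proofs of the bounds use only that the rest of the network is passive and has the expansion (5.1) below. The bounds on $r$ and $\widehat d$ therefore remain valid if each $d_j$ with $j\ne1$ is replaced by a proper, rational, positive real transfer function.

## 5. The Proofs

We first reduce the network to a scalar function.

**Lemma 5.1.** Let $\boldsymbol\Gamma=\mathbf M^{-1}\mathbf D$. Let $\mathbf e$ be a real unit vector with $\boldsymbol\Gamma\mathbf e=\alpha\mathbf e$ and $x=\mathbf e^\top\mathbf S\mathbf e>0$. Then
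$$Y(s):=\mathbf e^\top(s\mathbf I+\boldsymbol\Gamma+\mathbf S/s)^{-1}\mathbf e=\frac1{s+\alpha+Z(s)},$$
where $Z$ is rational and positive real, and
$$Z(s)=\frac xs-\frac{x\sigma^2}{s^3}+O(s^{-4}) \tag{5.1}$$
for some $\sigma\ge0$. For the first coordinate vector, $Y=mH_{1,1}$, and $\alpha,x,\sigma$ are the numbers in (3.3).

*Proof.* In an orthonormal basis that begins with $\mathbf e$,
$$\boldsymbol\Gamma=\begin{bmatrix}\alpha&0\\0&\boldsymbol\Gamma'\end{bmatrix},\qquad \mathbf S=\begin{bmatrix}x&\mathbf k^\top\\\mathbf k&\mathbf S'\end{bmatrix}.$$
Block inversion gives
$$Z=x/s-s^{-2}\,\mathbf k^\top(s\mathbf I+\boldsymbol\Gamma'+\mathbf S'/s)^{-1}\mathbf k,$$
so (5.1) holds with $x\sigma^2=|\mathbf k|^2$. For the first coordinate vector, $|\mathbf k|^2=\sum_jw_{1,j}^2/(mm_j)$.

The function $Z$ is a Schur complement of $\mathbf N=\operatorname{diag}(0,s\mathbf I+\boldsymbol\Gamma')+\mathbf S/s$. Hence $Z=\mathbf y^*\mathbf N\mathbf y$, where $\mathbf y$ has first entry $1$ and all entries of $\mathbf N\mathbf y$ but the first vanish. The Hermitian part of $\mathbf N$ is positive semi-definite in $\mathbb C_+$, so $\operatorname{Re}Z\ge0$ there. $\square$

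Since $|Y|\le1/\alpha$ in $\mathbb C_+$, the function $Y$ has no pole in the closed half-plane. Define
$$G=\frac1{s+Z},\qquad \rho=1-2\alpha Y=\frac{1-\alpha G}{1+\alpha G}.$$
Then $G$ is positive real and $|\rho|\le1$ in the closed half-plane. From (5.1),
$$G=\frac1s-\frac x{s^3}+\frac{x^2+x\sigma^2}{s^5}+O(s^{-6}), \tag{5.2}$$
$$\log\rho=-\frac{2\alpha}s+\frac{2(\alpha x-\alpha^3/3)}{s^3}+O(s^{-5}). \tag{5.3}$$

For a weight $W(t)\ge0$ put
$$J_W(\rho)=\frac1{4\pi\alpha}\int W(t)\big(1-|\rho(\mathrm it)|^2\big)\,dt .$$
On the axis, $1-|\rho|^2=4\alpha|Y|^2\operatorname{Re}Z$. Therefore
$$\operatorname{Re}Y=\alpha|Y|^2+\frac{1-|\rho|^2}{4\alpha},\qquad \operatorname{Re}\big((s+\alpha)ZY\big)=\alpha|ZY|^2+(t^2+\alpha^2)\frac{1-|\rho|^2}{4\alpha}.$$
The function $ZY=1-(s+\alpha)Y$ is stable, so Lemma 2.1(i) applies to both left-hand sides. It gives
$$r=2\alpha\|Y\|^2=1-J_1(\rho),\qquad 2\alpha\|ZY\|^2=x-J_{t^2+\alpha^2}(\rho). \tag{5.4}$$

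**Proof of Lemma 2.2.** Let $\nu$ be the image of $\mu$. Compress multiplication by $\lambda$ in $L^2(\nu)$ to the polynomials of degree less than $n$. In the basis of orthonormal polynomials, with suitable signs, this is a positive definite tridiagonal matrix with negative entries next to the diagonal. Lower its last diagonal entry until the matrix becomes singular, and call the result $\mathbf S_n$.

By the Perron–Frobenius theorem, $\mathbf S_n$ has a positive null vector $\mathbf y$, which we scale so that $y_1^2=m$. Put $\mathbf M=\operatorname{diag}(y_j^2)$ and $\mathbf L=\mathbf M^{1/2}\mathbf S_n\mathbf M^{1/2}$. Then $\mathbf L\mathbf 1=\mathbf 0$, so $\mathbf L$ is the Laplacian matrix of a path.

For $k\le2n-2$, the entry $(\mathbf S_n^k)_{1,1}$ does not involve the last diagonal entry and equals $\int\lambda^kd\nu$. The cases $k=1,2$ give the stated values of $w_{1,2}$ and $m_2$. All the moments converge and $\nu$ has compact support, so $\nu_n\to\nu$ weakly. $\square$

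We now construct the functions that maximize $J_W$. For $c>0$ and $z\in\mathbb R$ define
$$\rho_{c,z}(s)=\frac{s-z}{s+|z|}\exp\Big(-\frac1\pi\int_{-c}^c\frac{\psi(t)}{s-\mathrm it}\,dt\Big),\qquad \psi(t)=\frac12\log\frac{c^2+z^2}{t^2+z^2}.$$

**Lemma 5.2.** The function $\rho_{c,z}(s)/(s-z)$ is analytic in $\mathbb C_+$ and extends continuously, without zeros, to the closed half-plane. Moreover,
$$|\rho_{c,z}(\mathrm it)|^2=\min\Big\{1,\frac{t^2+z^2}{c^2+z^2}\Big\}.$$
Near infinity, $\log\rho_{c,z}$ is an odd power series in $1/s$ with real coefficients:
$$\log\rho_{c,z}=-\frac{2A(c,z)}s+\frac2{s^3}\Big(\frac{c^3}{9\pi}-\frac{z^2A(c,z)}3\Big)+O(s^{-5}). \tag{5.5}$$

*Proof.* The Poisson formula for $\log\frac{s+c}{s+|z|}$ gives
$$\rho_{c,z}(s)=\frac{s-z}{s+c}\exp\Big(\frac1\pi\int\frac{\chi(t)}{s-\mathrm it}\,dt\Big),\qquad \chi(t)=\frac12\log\frac{t^2+c^2}{\max(t^2,c^2)+z^2}.$$
The function $\chi$ is Lipschitz continuous and is $O(t^{-2})$ at infinity. By the Plemelj–Privalov theorem [7], the exponent extends continuously to the axis, where its real part is $\chi$. This proves the first two claims.

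Expanding the definition in powers of $1/s$, with $\psi$ even, gives an odd series that begins
$$\log\rho_{c,z}=-\frac2s\Big(z_++\frac1\pi\int_0^c\psi\,dt\Big)+\frac2{s^3}\Big(\frac1\pi\int_0^ct^2\psi\,dt-\frac{z_+^3}3\Big)+\cdots.$$
Integration by parts gives
$$\int_0^c\psi\,dt=\int_0^c\frac{t^2\,dt}{t^2+z^2}=\pi\big(A(c,z)-z_+\big),\qquad \int_0^ct^2\psi\,dt=\frac{c^3}9-\frac{z^2}3\int_0^c\psi\,dt .$$
These identities yield (5.5). $\square$

**Lemma 5.3.** Let $(\rho_*,W)$ be one of the pairs
$$(\rho_{c,z},\ 1)\qquad\text{or}\qquad(\rho_{c,z}/\rho_{c,-\beta},\ t^2+\beta^2)\ \text{ with }|z|<\beta .$$
Suppose that $\rho_*$ has the expansion (5.3) for given $\alpha,x>0$.

(i) Every $\rho$ that arises from Lemma 5.1 with these $\alpha$ and $x$ satisfies $J_W(\rho)<J_W(\rho_*)$.

(ii) For every $m>0$, the supremum of $J_W(\rho)$ over the paths in $\mathcal N(m,m\alpha,mx)$ with the source at one end is $J_W(\rho_*)$.

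*Proof.* Put $p(t)=W(c)\,(t^2+z^2)/(c^2+z^2)$. For the first and the second pair respectively,
$$W-p=\frac{c^2-t^2}{c^2+z^2},\qquad W-p=\frac{(\beta^2-z^2)(c^2-t^2)}{c^2+z^2}. \tag{5.6}$$
By Lemma 5.2, $W|\rho_*|^2=\min(W,p)$ on the axis. The maximum principle then gives $|\rho_*|<1$ in $\mathbb C_+$.

(i) Consider
$$f(s)=W(c)\,\frac{z^2-s^2}{c^2+z^2}\Big(\frac{\rho(s)}{\rho_*(s)}-1\Big).$$
The factor $z^2-s^2$ cancels the only possible zero of $\rho_*$. Thus $f$ is analytic in $\mathbb C_+$ and continuous on its closure. Since $\rho$ and $\rho_*$ both satisfy (5.3), we have $f=O(|s|^{-3})$. By Lemma 2.1(i), $\int\operatorname{Re}f(\mathrm it)\,dt=0$.

For $t\ne0$,
$$W\big(|\rho|^2-|\rho_*|^2\big)=W|\rho-\rho_*|^2+2W|\rho_*|^2\operatorname{Re}\Big(\frac\rho{\rho_*}-1\Big)\ \ge\ W|\rho-\rho_*|^2+2\operatorname{Re}f .$$
Indeed, for $|t|<c$ this is an equality because $W|\rho_*|^2=p$. For $|t|\ge c$ we have $|\rho_*|=1$, so $\operatorname{Re}(\rho/\rho_*-1)\le0$, while $W\le p$. Integration gives
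$$J_W(\rho_*)-J_W(\rho)\ge\frac1{4\pi\alpha}\int W|\rho-\rho_*|^2\,dt .$$
The right-hand side is positive, because $|\rho(\mathrm it)|^2$ is rational in $t$ and $|\rho_*(\mathrm it)|^2$ is not.

(ii) The function $G_*=\alpha^{-1}(1-\rho_*)/(1+\rho_*)$ is positive real. Near infinity it is an odd real series $s^{-1}-xs^{-3}+\cdots$, so it is purely imaginary on the far part of the axis. By Lemma 2.1, its measure $\mu$ is a probability measure with compact support and second moment $x$. It has a positive density on $(-c,c)$.

Take the paths of Lemma 2.2 for this $\mu$. Set $d_1=\alpha m$ and $d_j=\varepsilon m_j$ for $j\ge2$, where $0<\varepsilon<\alpha$. The formula for the inverse of a rank-one update gives
$$Y=\frac{G_{n,\varepsilon}}{1+(\alpha-\varepsilon)G_{n,\varepsilon}},\qquad G_{n,\varepsilon}(s)=\int\frac{s\,d\nu_n(\lambda)}{s^2+\varepsilon s+\lambda}.$$

Fix $s=\mathrm it$ with $0<|t|<c$. The integrand is bounded and continuous in $\lambda$ and has non-negative real part. As $n\to\infty$, therefore,
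$$G_{n,\varepsilon}(s)\to\frac s\zeta\,G_*(\zeta),\qquad\text{where }\zeta\in\mathbb C_+,\ \ \zeta^2=s^2+\varepsilon s .$$
As $\varepsilon\to0$, we have $\zeta\to s$, and this limit tends to $G_*(s)$. Hence $\rho(\mathrm it)\to\rho_*(\mathrm it)$ in the iterated limit.

The integrand of $J_W(\rho)$ is non-negative, and that of $J_W(\rho_*)$ vanishes for $|t|\ge c$. Fatou's lemma, applied twice, gives
$$\liminf_{\varepsilon\to0}\,\liminf_{n\to\infty}J_W(\rho)\ge J_W(\rho_*).$$
Together with (i), this proves (ii). $\square$

**Proof of Theorem 4.1 and of (4.3).** Using $u'=\phi-u\cot\phi$, we differentiate (4.1) and obtain
$$X'=-\frac{\pi^2N}{3u^4},\qquad R'=\frac{N\sin^2\phi}{3u^2},\qquad N=\phi-3u\cot\phi .$$
Clearly $N>0$ for $\phi\ge\pi/2$. For $\phi<\pi/2$, put $v=\tan\phi$. Then $N>0$ is equivalent to $\arctan v>3v/(3+v^2)$. This holds because the difference vanishes at $v=0$ and has derivative $4v^4/\big((1+v^2)(3+v^2)^2\big)$.

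As $\phi\to0$, the expansion $u=\phi^2/3+\phi^4/45+\cdots$ gives $X\sim9\pi^2/(5\phi^4)$ and $R\sim2\phi^2/5$. As $\phi\to\pi$, we have $u\sin\phi\to\pi$, so $X\to0$, $R\to1$ and $R'/X'\to-1$. Thus $\Phi$ is a decreasing bijection and (4.3) holds.

Choose $\phi$ with $X(\phi)=m\ell/d^2=x/\alpha^2$, and put
$$c=\pi\alpha/u,\qquad z=-c\cot\phi .$$
Then $A(c,z)=(c+z\phi)/\pi=\alpha$, and
$$\frac{c^3}{9\pi}-\frac{\alpha z^2}3=\alpha^3\Big(X(\phi)-\frac13\Big)=\alpha x-\frac{\alpha^3}3 .$$
By (5.5), $\rho_{c,z}$ has the expansion (5.3). By (5.6),
$$J_1(\rho_{c,z})=\frac{c^3}{3\pi\alpha(c^2+z^2)}=\frac{\sin^2\phi}{3u}.$$
The theorem now follows from (5.4) and Lemma 5.3. $\square$

**Proof of Corollary 4.2.** On the axis, $\mathbf H+\mathbf H^*=2\mathbf H\mathbf D\mathbf H^*$. Integrate the $(1,1)$ entry and use Lemma 2.1(i). This shows that the numbers $p_j=2md_j\|H_{1,j}\|^2$ have sum $1$, where $p_1=r$.

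By (3.2), $mq_1=\sum_jp_jT_j$, so the bounds in (i) follow from $r>\Phi_1$. They are approached by the paths of Theorem 4.1, with $T_j=T_-$ or $T_j=T_+$ for all $j\ne1$.

If only the source is disturbed, the symmetry of $\mathbf H$ gives $d_jq_j=p_jb^2/(2m)$. Hence
$$\frac{\sum_{j\ne1}d_jq_j}{d_1q_1}=\frac{1-r}r=\frac{\widehat d}d. \tag{5.7}$$
The inequality in (ii) thus says that $r>1/2$. By Theorem 4.1, it holds throughout $\mathcal N(m,d,\ell)$ exactly when $\Phi_1\ge1/2$.

For (iii), apply Lemma 5.1 to $\mathbf e=m_{\mathcal A}^{-1/2}\mathbf M^{1/2}\mathbf 1_{\mathcal A}$. Here $\alpha=\alpha_{\mathcal A}$ and $x=\ell_{\mathcal A}/m_{\mathcal A}$. We have $\mathbf M^{-1}\mathbf B^2\succeq2\alpha T\,\mathbf e\mathbf e^\top$, so the variance in question is at least $2\alpha T\|Y\|^2/m_{\mathcal A}$. By (5.4) and Lemma 5.3(i), $2\alpha\|Y\|^2>\Phi(x/\alpha^2)$. $\square$

**Proof of Theorem 4.3.** We first solve (4.4). With $\phi=\pi/2+\arctan(z/c)$,
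$$\partial_zA=(\phi-\sin\phi\cos\phi)/\pi>0,\qquad A(c,\beta)-A(c,-\beta)=\beta>\alpha .$$
The first equation in (4.4) therefore has a unique solution $z(c)\in(-\beta,\beta)$, which is continuous in $c$. The following limits of $A$ are uniform in $|z|\le\beta$.

- As $c\to0$, we have $A(c,z)\to z_+$. Hence $z(c)\to\alpha$, and the left-hand side of the second equation tends to $-\alpha^3$.
- As $c\to\infty$, we have $A(c,z)-c/\pi\to z/2$. Hence $z(c)\to2\alpha-\beta\in(-\beta,\beta)$, and that left-hand side tends to $+\infty$.

By continuity, (4.4) has a solution. By (5.5), the equations (4.4) say exactly that $\rho_*=\rho_{c,z}/\rho_{c,-\beta}$ has the expansion (5.3).

Let $F=\sum_jw_{1,j}(\delta_1-\delta_j)$ be the power that flows out of the source. Its transfer function from the disturbance is $1-(s+\alpha)Y=ZY$. The Cauchy–Schwarz inequality gives
$$\sum_jw_{1,j}\operatorname{Var}(\delta_1-\delta_j)\ge\frac{\operatorname{Var}F}\ell=T_1\,\frac{2\alpha\|ZY\|^2}x,$$
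with equality if the source has a single line. By (5.4), the quantity to be minimized is at least
$$T_1\big(1+\kappa-x^{-1}J_{t^2+\beta^2}(\rho)\big),$$
with equality for paths that have the source at one end. By (5.6),
$$J_{t^2+\beta^2}(\rho_*)=\frac{c^3(\beta^2-z^2)}{3\pi\alpha(c^2+z^2)} .$$
Lemma 5.3 completes the proof. $\square$

Theorem 4.4 rests on the following estimate. Its essential feature is that the right-hand sides do not depend on $x$.

**Lemma 5.4.** Let $\mu$ be a probability measure on $\mathbb R$ with second moment $x>0$ and fourth moment $x^2+x\sigma^2$, where $\sigma>0$. There is a polynomial $k\le1$ with
$$\int k\,d\mu=\frac79,\qquad \int k_+^2\,dt\le\frac{49\sqrt{21}}{90}\,\sigma .$$

*Proof.* By scaling we may take $\sigma=1$. Put
$$k(t)=1-\frac{(t^2-x-\frac12)^2}{\Delta^2},\qquad \Delta=\sqrt{\tfrac92\big(x+\tfrac14\big)},\qquad \tau=\frac{x+\frac12}\Delta .$$
Since $\int(t^2-x-\frac12)^2d\mu=x+\frac14$, we have $\int k\,d\mu=7/9$. Also $\tau=2\Delta/9+1/(4\Delta)$ and $\Delta^2>9/8$. Therefore $\tau>\sqrt2/3$ and
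$$\Delta=\tfrac94\Big(\tau+\sqrt{\tau^2-\tfrac29}\Big). \tag{5.8}$$

The substitution $t^2=\Delta(\tau+v)$ gives
$$\int k_+^2\,dt=\sqrt\Delta\,I(\tau),\qquad I(\tau)=\int_{\max(-1,-\tau)}^1\frac{(1-v^2)^2}{\sqrt{\tau+v}}\,dv .$$
For $\tau\le1$, put $\Lambda=1+\tau$. Expansion in powers of $1-v$ gives
$$I(\tau)=\tfrac{64}{315}\,\Lambda^{5/2}\,(21-18\Lambda+4\Lambda^2).$$
In particular,
$$\sqrt3\,I(\tfrac34)=\frac{49\sqrt{21}}{90},\qquad \frac{I(1)^2}{I(3/4)^2}=32\Big(\frac47\Big)^7<0.64 .$$
It remains to prove that $\Delta I(\tau)^2\le3I(3/4)^2$.

*The case $\tau\ge1$.* Pairing $v$ with $-v$ and using convexity shows that
$$\sqrt\tau\,I(\tau)=\int_{-1}^1(1-v^2)^2(1+v/\tau)^{-1/2}dv$$
decreases in $\tau$. By (5.8), $\Delta\le9\tau/2$. Hence $\Delta I(\tau)^2\le\frac92I(1)^2<3I(3/4)^2$.

*The case $\tau\le1$.* By (5.8), $\log\Delta$ has derivative $(\tau^2-2/9)^{-1/2}$, so it is concave in $\tau$. Its tangent at $\tau=3/4$ gives
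$$\Delta\le3\exp\big(\tfrac{12}7(\tau-\tfrac34)\big).$$
It therefore suffices to show that $E(\tau)=I(\tau)^2\exp\big(\frac{12}7(\tau-\frac34)\big)$ is largest on $(0,1]$ at $\tau=3/4$. Differentiation gives
$$\frac{E'}E=\frac{3(4\Lambda-7)(4\Lambda^2+10\Lambda-35)}{7\Lambda\,(21-18\Lambda+4\Lambda^2)} .$$
The denominator is positive. On $1<\Lambda\le2$, the numerator has the signs $+,-,+$, with changes at $\Lambda=7/4$ and $\Lambda=(\sqrt{165}-5)/4$. The maximum is thus at $\tau=3/4$ or at $\tau=1$. Finally, $E(1)/E(3/4)<0.64\,e^{3/7}<0.64\cdot1.54<1$. $\square$

**Proof of Theorem 4.4.**

*Step 1: the bound with the constant $C_0$.* Let $\mu$ be the measure of $G$. By (5.2) and Lemma 2.1, it has the moments required in Lemma 5.4. It consists of the density $g=\pi^{-1}\operatorname{Re}G(\mathrm it)$ and at most finitely many atoms. On the axis,
$$1-|\rho|^2=\frac{4\alpha\operatorname{Re}G}{|1+\alpha G|^2}\le\frac{4\pi\alpha g}{1+2\pi\alpha g}.$$
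Put $h=2\pi\alpha g/(1+2\pi\alpha g)$ off the atoms and $h=1$ on them. Then (5.4) gives $r\ge\int h\,d\mu$.

Let $k$ be the polynomial of Lemma 5.4, and put $a=\int k_+\,d\mu\ge7/9$. By the Cauchy–Schwarz inequality and $k_+^2\le k_+$,
$$a^2\le\int h\,d\mu\int\frac{k_+^2}h\,d\mu\le r\Big(a+\frac1{2\pi\alpha}\int k_+^2\,dt\Big).$$
Hence
$$\frac1r\le\frac97+\frac{81}{49}\cdot\frac{49\sqrt{21}}{90}\cdot\frac\sigma{2\pi\alpha}=\frac97+C_0\,\frac\sigma\alpha .$$
Since $\widehat d=d(1/r-1)$, we obtain $\widehat d\le C_0m\sigma+\frac27d$.

*Step 2: the bound $\widehat d\le m\sigma$.* If $\alpha\le\sigma$, this follows from Step 1 because $C_0+2/7<1$. So let $\alpha>\sigma$.

The functions $U=s+x/(s+\alpha)$ and $V=x/Z-s$ are positive real, and $sV\to\sigma^2$ by (5.1). Hence $G_1=1/(U+V)$ and $G_2=UV/(U+V)$ are positive real, with $sG_1\to1$ and $sG_2\to\sigma^2$. On the axis write $U_0=\operatorname{Re}U$ and $V_0=\operatorname{Re}V$. Except at finitely many points,
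$$1-|\rho|^2=\frac{4\alpha xV_0}{|(s+\alpha)(s+V)+x|^2}=\frac{4U_0V_0}{|U+V|^2},$$
$$\operatorname{Re}G_1\operatorname{Re}G_2=\frac{(U_0+V_0)(U_0|V|^2+V_0|U|^2)}{|U+V|^4}\ge\frac{(U_0+V_0)^2U_0V_0}{|U+V|^4}\ge\frac{4U_0^2V_0^2}{|U+V|^4}.$$
Thus $1-|\rho|^2\le2\sqrt{\operatorname{Re}G_1\operatorname{Re}G_2}$.

By Lemma 2.1(ii), $\int\operatorname{Re}G_1\,dt\le\pi$ and $\int\operatorname{Re}G_2\,dt\le\pi\sigma^2$. The Cauchy–Schwarz inequality and (5.4) now give $\alpha(1-r)\le\sigma/2$. In particular $r>1/2$, and so $\widehat d=m\alpha(1-r)/r\le m\sigma$.

*Step 3: optimality of $C_0$.* Let $g$ be an even, continuous probability density with compact support. Consider networks with a uniform ratio $\alpha$ whose spectral measures converge weakly to the image of $g\,dt$ under $t\mapsto t^2$. The integrand in (3.5) is bounded and continuous on $[0,\infty)^2$, so
$$\lim_{n\to\infty}r=4\int_0^\infty\!\!\int_0^\infty\frac{g(t)\,g(t')\,dt\,dt'}{1+\alpha^{-2}(t-t')^2\,\vartheta(t,t')},\qquad \vartheta(t,t')=\frac{(t+t')^2}{2(t^2+t'^2)} .$$
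Here $\frac12\le\vartheta\le1$ and $\vartheta(t,t)=1$. Substitute $t'=t+\alpha v$ and apply dominated convergence. This gives $\alpha^{-1}\lim_nr\to2\pi\int g^2dt$ as $\alpha\to0$, that is,
$$\lim_{\alpha\to0}\lim_{n\to\infty}\frac{\widehat d}m=\frac1{2\pi\int g^2\,dt}. \tag{5.9}$$

Now take
$$g(t)=\frac5{16c}\Big(1-\frac{t^2}{c^2}\Big)_+\Big(1+\frac{7t^2}{c^2}\Big),\qquad c=\frac{\sqrt{21}}2\,\sigma .$$
This density has second moment $x=c^2/3$ and fourth moment $11c^4/63=x^2+x\sigma^2$. Also $\int g^2dt=5/(9c)$. The paths of Lemma 2.2 have the prescribed $m$ and $\sigma$, and the limit (5.9) is $9c/(10\pi)=C_0\sigma$. Together with Step 1, this proves the last statements of the theorem. $\square$

**Proof of Corollary 4.5.** Here $m\sigma\le\sqrt{\gamma\eta}$, so (i) follows from (4.5) and (5.7).

For (ii), we have $\sigma^2=\gamma/\eta$. The eigenvalues of $\mathbf S$ are $4\sigma^2\sin^2\frac{\pi k}{2n}$ for $k=0,\dots,n-1$; see [9]. Their weights at the end node are $1/n$ for $k=0$ and $\frac2n\cos^2\frac{\pi k}{2n}$ for $k\ge1$. The spectral measures therefore converge to the image of the density
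$$g(t)=\frac{\sqrt{(4\sigma^2-t^2)_+}}{2\pi\sigma^2},\qquad\text{for which}\quad\int g^2dt=\frac8{3\pi^2\sigma}.$$
By (5.9), $\widehat d\to\frac{3\pi}{16}\sqrt{\gamma\eta}$. The ratio of $3\pi/16$ to $C_0$ is $5\pi^2/(12\sqrt{21})>0.897$. $\square$

## 6. Conclusions

For linearized lossless power systems with white-noise disturbances, we have determined the infimum of the frequency variance at a node over all networks, given that node's inertia, damping and total line weight. We have also shown that no number of additional lines or machines overcomes the limit (4.5), which depends on the lines only through the ratios $w_{1,j}/m_j$. The observation of [18] that added nodes do little for the source thus reflects a limit that holds on every graph.

The constant $C_0$ is shown to be optimal in the limit of weak damping. We have not determined whether the term $2d/7$ in (4.5) can be removed. Lossy lines, disturbances that are correlated in time, and the nonlinear swing equations are not covered by these results.
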